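# One Softmax for All Metrics: The Sharp Price of Post-Hoc Decoding in Narrow Hierarchical Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc decoding lets one probabilistic classifier serve many hierarchical metrics. Its optimality, however, presupposes the true posterior, which a softmax layer with $r$ features and $K\gg r$ classes generally cannot approximate. We determine what is lost, in the population model with unconstrained features. We construct a two-level task on which every near-minimizer of cross-entropy, for every amount of weight decay including none, has tree-distance regret $\Omega(\sqrt{\log K/r})$. On the same task, a hierarchy-aware model with one feature has no regret. We also show that this is the largest possible gap. With suitable weight decay, every local minimum has regret $O(\sqrt{\log K/r})$, simultaneously for every hierarchy and for all the standard normalized metrics, including $\mathrm{hF}_\beta$ on non-tree hierarchies. Without weight decay, minimizers have regret $O(\varepsilon)$ at all but $\log K/\varepsilon^2$ widths. Flat training followed by optimal decoding therefore needs $\Theta(\log K/\varepsilon^2)$ features for regret $\varepsilon$.

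## 1. Introduction

A species recognition system is trained once and then serves users who disagree about which mistakes are serious. One wants the genus to be right, another wants the most specific plausible answer, and a third uses a revised taxonomy. It is attractive to train a flat classifier that ignores all of this and to bring in the hierarchy and the metric only at prediction time.

Plaud et al. (2025) developed this approach into a general framework of Bayes-optimal decision rules. Their guarantees assume an oracle posterior, and they assess trained models empirically. The assumption can fail even with unlimited data and an arbitrarily expressive backbone, because the last layer has low rank. Their ResNet-18 models, for instance, have 512 features for 608 or 1010 classes. When classes greatly outnumber features, the model may be far from the posterior on almost every input. Cross-entropy then chooses which part of the posterior to keep, without knowing which part the metric will need.

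We ask how harmful this choice can be. This is a precise form of a recurring question in the field: is hierarchy-aware training needed, or is optimal decoding of a flat model enough?

**Contributions.** We measure a model by its error on the probabilities of sets of classes (Section 3). We show that this error controls the regret of the standard hierarchical metrics, and that flat training makes it $O(\sqrt{\log K/r})$ (Section 4). We then prove a matching lower bound, which holds for every near-minimizer and survives any tuning of the weight decay (Section 5). Its proof rests on a rigidity property of the softmax layer: a head that fits $r$ noisy attributes has no room left for one more bit.

## 2. Related work

Bertinetto et al. (2020) build the hierarchy into the training loss. Karthik et al. (2021) and Valmadre (2022) find that flat models with suitable inference are strong competitors. Ramaswamy et al. (2015) and Plaud et al. (2025) derive optimal rules for a known posterior. Decision calibration (Zhao et al., 2021) and its hierarchical version (Futami et al., 2026) concern the reliability of predicted utilities, whereas our benchmark is the Bayes risk itself.

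The rank limitation of the last layer is known as the softmax bottleneck (Yang et al., 2018). Recent work studies what a narrow layer can *represent*, such as the top probability (Godey & Artzi, 2026) or sparse distributions (Zucchet et al., 2026). We study what cross-entropy *selects*. The closest result is that of Saunshi et al. (2021). Their guarantee for narrow models covers tasks in the span of the output embeddings, and they do not determine which embeddings cross-entropy learns. Huang et al. (2019) identify these embeddings when inputs and labels are weakly dependent. Landscape results with unconstrained features (Zhu et al., 2021) treat deterministic labels and more features than classes. We allow any posterior and any width.

The upper bounds borrow several ideas. Perturbing a low-rank factorization along its weakest direction is the argument of Burer & Monteiro (2003); Mei et al. (2017) give a quantitative version. Discarding a few unlucky model sizes, as in Theorem 4.5, is due to Błasiok et al. (2023), and entropy serves as a similar potential in Vadhan & Zheng (2013). Our error measure is the cut norm, whose link with Grothendieck's inequality is exploited by Alon & Naor (2006). Hilbert space factorizations of losses appear in Ciliberto et al. (2016). To our knowledge, neither the resulting regret bounds nor the lower bound appear in the literature.

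## 3. Problem formulation

Let $X$ be an input and $Y$ its label in a set $\mathcal L$ of $K$ classes. Write $p_x$ for the posterior and $\bar p$ for the law of $Y$, which we assume positive. Let $\mathcal I=I(X;Y)\le\log K$ be the mutual information. Logarithms are natural.

**Hierarchy.** The classes are the leaves of a tree or of a directed acyclic graph with nodes $\mathcal N$ and depth $d_{\max}$. The set of ancestors of a node $n$, including $n$, is $\mathcal A(n)$. For a set of nodes $h$, we put $\mathcal A(h)=\bigcup_{n\in h}\mathcal A(n)$.

**Metric.** A metric is a cost $C:\mathcal H\times\mathcal L\to\mathbb R$ on a finite set $\mathcal H$ of predictions. Scores are turned into costs by changing their sign. The optimal rule $\xi_C^*(q)$ is any minimizer of $\sum_l q(l)C(h,l)$ over $h\in\mathcal H$.

**Model.** A model of width $r$ has a square-integrable feature map $\phi$ with values in $\mathbb R^r$, weights $w_l\in\mathbb R^r$ and biases $b_l$. It predicts

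$$q_x(l)\propto\exp\big(\Lambda(x,l)+b_l\big),\qquad \Lambda(x,l)=\langle\phi(x),w_l\rangle .$$

The map $\phi$ is otherwise unconstrained, so the last layer is the only limitation.

> **Definition 3.1. Flat training.** For $\lambda\ge0$, the objective is
> $$F_\lambda=\mathbb E[-\log q_X(Y)]+\frac\lambda2\Big(\mathbb E|\phi(X)|^2+\sum_l\bar p(l)|w_l|^2\Big).$$
> A model is a *local minimum* if it is a local minimum along every line through it in parameter space.

For balanced classes, the penalty is the usual weight decay of the unconstrained features model. Neither a hierarchy nor a metric appears in $F_\lambda$.

> **Definition 3.2. Regret.** The regret of post-hoc decoding is
> $$\mathrm{Reg}_C(q)=\mathbb E\,C(\xi_C^*(q_X),Y)-\mathbb E\,C(\xi_C^*(p_X),Y).$$

**Remark.** Regret cannot be controlled by showing that $q_x$ is close to $p_x$. Let $p_x$ be uniform on a uniformly random half of the classes. If $\|q_x-p_x\|_1\le0.02$, this half differs in at most $0.02K$ classes from $\{l:q_x(l)>1/K\}$. Sets of the latter form are cut out by half-spaces of $\mathbb R^{r+1}$, so Sauer's lemma allows at most $(eK/(r+2))^{r+2}$ of them. For $r\le cK$ with $c$ small, only an exponentially small fraction of the inputs can be approximated this well.

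We therefore use a weaker notion of error. For functions $f$ of the input and $g$ of the class, let

$$R(f,g)=\mathbb E\Big[f(X)\sum_l\big(p_X(l)-q_X(l)\big)g(l)\Big].$$

> **Definition 3.3. Set error.**
> $$\mathrm{err}(q)=\sup_{|f|,|g|\le1}R(f,g)=2\max_{S\subseteq\mathcal L}\mathbb E\,|p_X(S)-q_X(S)|.$$

Every node of every possible hierarchy is one of these sets $S$.

## 4. Guarantees for flat training

### 4.1. From sets of classes to metrics

Let $\gamma(C)$ be the infimum of $\max_h|a_h|\cdot\max_l|v_l|$ over all representations

$$C(h,l)=\langle a_h,v_l\rangle+c_h+d_l,$$

where $a_h,v_l$ are vectors in a Hilbert space and $c_h,d_l$ are real numbers.

> **Lemma 4.1.** For every model and every metric, $\mathrm{Reg}_C(q)\le4\,\gamma(C)\,\mathrm{err}(q)$.

The proof is in Appendix B.1.

### 4.2. Applications to specific metrics

> **Proposition 4.2.** The following bounds hold.
>
> | Metric | Hierarchy | Bound on $\gamma$ |
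> |---|---|---|
> | $\mathrm{hF}_\beta$, for sets of nodes | any | $(1+\beta^2)/(2\beta)$ |
> | Jaccard similarity, for sets of nodes | any | $1$ |
> | Top-1 error | any | $1$ |
> | Wu–Palmer and Zhao similarities | tree | $1$ |
> | Tree distance $\mathrm{DL}$ and its generalization $\mathrm{DL}_c$ | tree | $2d_{\max}$ |
> | Height of the lowest common ancestor | tree | $d_{\max}$ |
> | $C(h,l)=\Psi_h(\mathrm{LCA}(h,l))\in[0,1]$, with each $\Psi_h$ nonincreasing from the root to $h$ | tree | $\sqrt{d_{\max}}$ |

The two distances take values up to $2d_{\max}$ and $d_{\max}$, so they have $\gamma\le1$ after normalization. The definitions and the proof are in Appendix B.2.

### 4.3. Local minima

The next lemma says that a large set error creates a descent direction, unless every feature is already heavily used.

> **Lemma 4.3.** At a local minimum of $F_\lambda$, for all $e,e'\in\mathbb R^r$ with $\langle e,e'\rangle=1$,
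> $$\mathrm{err}(q)\le\frac\lambda2\big(|e|^2+|e'|^2\big)+\sum_l\bar p(l)\langle e,w_l\rangle^2+\mathbb E\langle e',\phi(X)\rangle^2 .$$

> **Theorem 4.4.** Consider any task and any local minimum of $F_\lambda$ of width $r$.
>
> 1. If $\lambda>0$, then $\mathrm{err}(q)\le\lambda+\dfrac{2\mathcal I}{\lambda r}$. In particular, the choice $\lambda=\sqrt{2\log K/r}$ gives, for all hierarchies and metrics at once,
> $$\mathrm{Reg}_C(q)\le12\,\gamma(C)\sqrt{\frac{\log K}{r}}.$$
> 2. If $\lambda=0$, then $\mathrm{err}(q)\le2\sigma/\sqrt r$, where $\sigma^2=\mathbb E\sum_l\bar p(l)\Lambda(X,l)^2$ is the mean squared logit.

*Sketch of the proof.*

1. Stationarity in the biases shows that $q_X$ has mean $\bar p$.
2. Stationarity under rescaling then shows that the penalty equals the model's mean entropy minus its cross-entropy. This is at most $\mathcal I$.
3. One of the $r$ directions carries at most a fraction $1/r$ of the penalty. Lemma 4.3 is applied to it.

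The second statement uses the smallest singular value of $\Lambda$ instead. Details are in Appendix B.3.

**Remark.** Underdetermination helps here. Blurring an image can only decrease $\mathcal I$, and hence the bound.

### 4.4. Training without weight decay

Let $L_r$ be the infimum of $F_0$ over models of width $r$.

> **Theorem 4.5.** Fix a task and $\varepsilon>0$. For all but at most $\mathcal I/\varepsilon^2$ widths $r$, every model with $F_0\le L_r+\varepsilon^2$ satisfies $\mathrm{err}(q)\le2\varepsilon$. Such a model has $\mathrm{Reg}_C(q)\le8\gamma(C)\varepsilon$ for every metric.

The proof is in Appendix B.3.

## 5. The price of ignoring the hierarchy

The factor $\log K$ above might look like an artifact of the entropy argument. We show that it is a real cost of flat training.

> **Theorem 5.1.** There are absolute constants $c,C_0>0$ with the following property. Let $r\ge1$, let $K\ge(2r)^{C_0}$ be a power of two, and put
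> $$\varepsilon_0=\min\big\{1,\sqrt{\log K/r}\big\}.$$
> There is a task with $K$ classes, on a tree of depth two, such that:
>
> 1. For **every** $\lambda\ge0$, **every** model of width $r$ with $F_\lambda\le\inf F_\lambda+c\varepsilon_0^2$ has $\mathrm{Reg}_{\mathrm{DL}}(q)\ge c\varepsilon_0$. The infimum is over models of width $r$.
> 2. Some model of width one minimizes the cross-entropy of the top-level label and has $\mathrm{Reg}_{\mathrm{DL}}(q)=0$.

*Sketch of the proof.* A class consists of one coarse bit and a fine label. The fine label determines $r$ attributes, which are observed through noise. Each attribute is worth more cross-entropy than the coarse bit, but only the coarse bit matters for the metric.

1. We choose the attributes by a random linear code, so that $r$ of them fit into $\log K$ bits.
2. We show that weight decay acts like extra noise on the attributes. This reduces every $\lambda$ to an unpenalized problem.
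3. We condition on a less noisy observation, which makes the input and the fine label independent. Averaging logits over the remaining noise shows that the head nearly contains all linear functions of the attributes.
4. Counting dimensions shows that the head contains nothing else. The model therefore misses the coarse bit on a constant fraction of the inputs.

The full proof is in Appendix B.4.

**Summary of Contributions.** For $K$ and $r$ as in Theorem 5.1, the worst-case tree-distance regret of flat training on trees of depth two is

$$\Theta\Big(\min\big\{1,\sqrt{\log K/r}\big\}\Big).$$

The upper bound holds at every local minimum, with a weight decay that depends only on $K$ and $r$. The lower bound holds at every global minimum, even if the weight decay is tuned to the task.

## 6. Conclusion

Optimal decoding does not need an accurate posterior. It needs accurate probabilities for sets of classes, and flat training supplies these once the width is large compared with $\log K/\varepsilon^2$. Below that width, flat training can spend every feature on distinctions that the metric ignores, and hierarchy-aware training can be strictly better. Two questions remain open: whether Theorem 4.5 has exceptional widths polynomial in $K$, and how the picture changes with finite samples.

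## A. Limitations

The results concern the population objective with unconstrained features, and we report no experiments. The rate is sharp, but the constants are not: the bound of Theorem 4.4 is uninformative at 512 features and 1010 classes. The lower bound is proved for the tree distance only. The upper bounds are useful when $\gamma(C)$ is small, which we do not claim for every hierarchically reasonable metric.

## B. Proofs

### B.1. Proof of Lemma 4.1

We use Grothendieck's inequality with Krivine's (1979) bound. For every real matrix $M$ and all Hilbert space vectors $a_i,v_j$ of norm at most one,

$$\sum_{i,j}M_{ij}\langle a_i,v_j\rangle\le2\max_{f_i,g_j\in\{\pm1\}}\sum_{i,j}M_{ij}f_ig_j .$$

Put $\hat h=\xi_C^*(q_X)$ and $h^*=\xi_C^*(p_X)$. Since $\hat h$ is optimal under $q_X$,

$$\mathrm{Reg}_C(q)\le\mathbb E\sum_l(p_X-q_X)(l)\big(C(\hat h,l)-C(h^*,l)\big)=\mathbb E\sum_l(p_X-q_X)(l)\langle a_{\hat h}-a_{h^*},v_l\rangle .$$

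Indeed, the terms $d_l$ cancel, and the terms $c_h$ vanish because $p_X-q_X$ sums to zero.

Index the rows of $M$ by the possible values $i$ of $(\hat h,h^*)$, and set

$$M_{il}=\mathbb E\big[\mathbf 1\{(\hat h,h^*)=i\}(p_X-q_X)(l)\big].$$

The maximum over signs is at most $\mathrm{err}(q)$, and $|a_{\hat h}-a_{h^*}|\le2\max_h|a_h|$. The lemma follows. ∎

### B.2. Proof of Proposition 4.2

Write $A=\mathcal A(h)$ and $B=\mathcal A(l)$. Let $\omega$ be a nonnegative measure on the nodes.

**F-type scores.** Consider

$$\frac{(1+\beta^2)\,\omega(A\cap B)}{\omega(A)+\beta^2\omega(B)}.$$

This is $\mathrm{hF}_\beta$ when $\omega$ counts nodes. For $\beta=1$, it is the Wu–Palmer similarity when $\omega$ counts non-root nodes. It is the Zhao similarity when $\omega(n)$ is the increase in information from the parent of $n$ to $n$.

In $L^2((0,\infty)\times\mathcal N,\,dt\otimes\omega)$, take $a_h=\mathbf 1_Ae^{-t\omega(A)}$ and $v_l=\mathbf 1_Be^{-t\beta^2\omega(B)}$. The score equals $(1+\beta^2)\langle a_h,v_l\rangle$. Moreover, $|a_h|^2\le1/2$ and $|v_l|^2\le1/(2\beta^2)$.

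**Jaccard and Top-1.** Order the nodes uniformly at random. Then $|A\cap B|/|A\cup B|$ is the probability that $A$ and $B$ have the same first element. This is an inner product of unit vectors, or zero if $A$ is empty. The Top-1 error is one minus an inner product of standard basis vectors.

**Distances.** Let $\omega$ count non-root nodes. Then

$$\mathrm{DL}(h,l)=\omega(A)+\omega(B)-2\langle\mathbf 1_A,\mathbf 1_B\rangle_\omega,$$

and both vectors have squared norm at most $d_{\max}$. The loss $\mathrm{DL}_c$ adds a function of $h$ alone.

Now let $\omega(n)$ be the drop in height from the parent of $n$ to $n$, and zero at the root. The height of the lowest common ancestor is $d_{\max}-\langle\mathbf 1_A,\mathbf 1_B\rangle_\omega$. Again both squared norms are at most $d_{\max}$.

**Monotone costs.** By telescoping along the path to $h$,

$$C(h,l)=\Psi_h(\mathrm{root})-\sum_{n\ne\mathrm{root}}\kappa_h(n)\mathbf 1_B(n),$$

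where $\kappa_h\ge0$ has sum at most one. Hence $|\kappa_h|\le1$, while $B$ has at most $d_{\max}$ non-root nodes. ∎

### B.3. Proofs of the upper bounds

The log-sum-exp function has bounded first and second derivatives, and the features are square-integrable. We may therefore differentiate under the expectation. At a local minimum, the derivative in $b_l$ vanishes, which gives

$$\mathbb E\,q_X=\bar p.\tag{1}$$

**Proof of Lemma 4.3.** Fix $|f|,|g|\le1$. Replace $\phi$ by $\phi+tf e$ and $w_l$ by $w_l+tg(l)e'$. The logits change by $tD+t^2fg$, where

$$D(x,l)=f(x)\langle e,w_l\rangle+g(l)\langle e',\phi(x)\rangle .$$

The second derivative of $F_\lambda$ at $t=0$ is nonnegative, so

$$2R(f,g)\le\mathbb E\,\mathrm{Var}_{l\sim q_X}D(X,l)+\lambda\big(|e|^2+|e'|^2\big).$$

By (1), the variance term is at most $2\sum_l\bar p(l)\langle e,w_l\rangle^2+2\,\mathbb E\langle e',\phi\rangle^2$. Take the supremum over $f$ and $g$. ∎

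**Proof of Theorem 4.4.** Put $\Sigma_\phi=\mathbb E\,\phi\phi^\top$ and $\Sigma_w=\sum_l\bar p(l)w_lw_l^\top$.

*Statement 1.* Stationarity under rescaling of $\phi$, and separately of $w$, gives

$$\lambda\operatorname{tr}\Sigma_\phi=\lambda\operatorname{tr}\Sigma_w=\mathbb E\sum_l(p_X-q_X)(l)\,\Lambda(X,l).$$

The function $\log q_x(l)-\Lambda(x,l)$ is the sum of a function of $x$ and a function of $l$. By (1), we may thus replace $\Lambda$ by $\log q$ on the right. Concavity of entropy then bounds the right side by

$$\mathbb E\,H(q_X)-\mathbb E[-\log q_X(Y)]\le H(\bar p)-H(Y\mid X)=\mathcal I .$$

Consequently, $\Sigma_\phi+\Sigma_w$ has a unit eigenvector $e$ with eigenvalue at most $2\mathcal I/(\lambda r)$. Apply Lemma 4.3 with $e'=e$. The regret bound follows from Lemma 4.1 and $8\sqrt2<12$.

*Statement 2.* When $\lambda=0$, replacing $(e,e')$ by $(se,e'/s)$ and optimizing over $s>0$ gives

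$$\mathrm{err}(q)\le2\,(e^\top\Sigma_we)^{1/2}(e'^\top\Sigma_\phi e')^{1/2}.$$

If $\Sigma_\phi$ is singular, choose $e'$ in its kernel. Otherwise, let $u$ be a unit eigenvector for the smallest eigenvalue of $\Sigma_\phi^{1/2}\Sigma_w\Sigma_\phi^{1/2}$, whose trace is $\sigma^2$. Take $e=\Sigma_\phi^{1/2}u$ and $e'=\Sigma_\phi^{-1/2}u$. ∎

**Proof of Theorem 4.5.** Adding $tf(x)g(l)$ to the logits costs one feature. By Hoeffding's lemma, it changes the cross-entropy by at most $-tR(f,g)+t^2/2$. Optimizing gives

$$\tfrac12\mathrm{err}(q)^2\le F_0-L_{r+1}.$$

The sequence $L_r$ is nonincreasing, starts at $L_0=H(Y)$ and stays above $H(Y\mid X)$. Hence $L_r-L_{r+1}>\varepsilon^2$ for at most $\mathcal I/\varepsilon^2$ widths. At every other width, $\mathrm{err}(q)^2\le4\varepsilon^2$. ∎

### B.4. Proof of Theorem 5.1

Write $K=2^{m+2}$. Let $\alpha>0$ be a sufficiently small absolute constant. The constants in $O(\cdot)$ below do not depend on it. Set

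$$\rho=\tfrac18\min\{1,\sqrt{m/r}\},\qquad\varepsilon=\alpha\rho,\qquad\zeta=2^{-m/8}.$$

Choose $C_0$ so large that $\zeta\le(\alpha/r)^{20}$. Note that $\rho\ge1/(8\sqrt r)$ and that $\rho$ is of order $\varepsilon_0$.

We show that every model within $\alpha\varepsilon^2/100$ of the infimum of $F_\lambda$ has regret at least $\alpha\varepsilon/200$.

#### B.4.1. The attributes

Let $\mathbb G=\mathbb F_2^{m+1}$. Draw $\chi_1,\dots,\chi_r$ independently and uniformly from the $2^m$ characters of $\mathbb G$ that ignore the last coordinate. Put $y(z)=(\chi_i(z))_{i\le r}$, and $\chi_T=\prod_{i\in T}\chi_i$ for $T\subseteq[r]$. Define

$$\Xi=\sum_{T\ne T',\ \chi_T=\chi_{T'}}(2\rho)^{2|T|+2|T'|}.$$

Each coincidence $\chi_T=\chi_{T'}$ has probability $2^{-m}$, so

$$\mathbb E\,\Xi\le2^{-m}(1+4\rho^2)^{2r}\le2^{-m}e^{m/8}\le\zeta^4.$$

Fix characters with $\Xi\le\zeta^4$. Since $\zeta^4<(2\rho)^{16}$, distinct sets of size at most four have distinct characters.

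For $x\in\{\pm1\}^r$ and $0\le t\le2\rho$, define

$$N_t(x)=\frac1{|\mathbb G|}\sum_z\prod_i\big(1+tx_i\chi_i(z)\big),\qquad
Q^t_x(z)=\frac{\prod_i(1+tx_i\chi_i(z))}{|\mathbb G|\,N_t(x)}.$$

Thus $Q^t_x(z)\propto\exp(\theta\langle x,y(z)\rangle)$ with $\theta=\operatorname{artanh}t$.

For a character $\chi$, put $M_{t,\chi}(x)=\sum_zQ_x^t(z)\chi(z)$. Let $T_\chi$ be a smallest set with $\chi_{T_\chi}=\chi$, and write $x_T=\prod_{i\in T}x_i$.

> **Lemma B.1.** In $L^2$ of the uniform measure on the cube,
> $$\|N_t-1\|\le\zeta,\qquad\big\|M_{t,\chi}-t^{|T_\chi|}x_{T_\chi}\big\|\le2\zeta .$$
> If no set $T_\chi$ exists, then $M_{t,\chi}=0$. If $\chi\ne\chi'$, then $M_{t,\chi}$ and $M_{t',\chi'}$ are orthogonal for all $t,t'$.

*Proof.* Expanding the product gives

$$N_tM_{t,\chi}=\sum_{T:\chi_T=\chi}t^{|T|}x_T .$$

Let $a$ be the sum of the numbers $(2\rho)^{2|T|}$ over these sets, and let $a^*$ be the largest of them. Then $(a-a^*)^2\le a(a-a^*)\le\Xi$. By Parseval's identity,

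$$\|N_tM_{t,\chi}-t^{|T_\chi|}x_{T_\chi}\|\le\Xi^{1/4}\le\zeta.$$

The trivial character gives the first bound. The second follows because $|M_{t,\chi}|\le1$.

Multiplying $x$ coordinatewise by $y(z_0)$ preserves the uniform measure and multiplies $M_{t,\chi}$ by $\chi(z_0)$. This gives orthogonality. ∎

In particular, if $X$ is uniform and $Z\sim Q_X^t$, then $Z$ is uniform.

#### B.4.2. The task

Let $X$ be uniform on $\{\pm1\}^r$, and let $Z\sim Q_X^\rho$. Independently, let $(U,S)\in\{0,1\}\times\{\pm1\}$ have the law $B$ given by

$$\mathbb P(U=1)=\alpha,\qquad B(s\mid u)=\frac{1+\varepsilon(1-2u)s}{2}.$$

The input is $(X,U)$ and the class is $(Z,S)$. The root has two children, $+$ and $-$, and the leaf $(z,s)$ is a child of $s$.

The correlation $\kappa$ of $U$ and $S$ satisfies

$$\kappa^2\le\frac{4\alpha\varepsilon^2}{1-\varepsilon^2}\le5\alpha\varepsilon^2.$$

For two binary variables, $\kappa^2$ is the $\chi^2$-divergence from independence. Hence $I(U;S)\le5\alpha\varepsilon^2$.

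Moving a prediction across an edge lowers the expected tree distance exactly when the far side has probability above $1/2$. Every leaf has posterior probability below $1/2$, since $Q_x^\rho$ ignores the last coordinate of $z$. The Bayes prediction is therefore the node $1-2U$.

Put $\varepsilon'=\operatorname{artanh}\varepsilon\in[\varepsilon,2\varepsilon]$. The width-one model with $\phi=\varepsilon'(1-2u)$, $w_{z,s}=s$ and $b=0$ reproduces $B(s\mid u)$ and is uniform in $z$. It makes the Bayes prediction, which proves statement 2.

For a general model, put

$$\Delta(x)=\sum_{z,s}s\,q_{x,1}(z,s).$$

If $U=1$ and $\Delta(X)>0$, the decoder predicts inside the subtree $+$. Its conditional regret is then at least $2\varepsilon$. It thus suffices to prove

$$\mathbb P(\Delta(X)>0)\ge1/400.\tag{2}$$

#### B.4.3. Removing the penalty

Fix $\lambda\ge0$, and set

$$t=\min\{\rho,\ (\rho-\lambda+4\zeta)_+\},\qquad\theta=\operatorname{artanh}t .$$

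Define a reference posterior by

$$p^\circ_{x,u}(z,s)=\begin{cases}Q_x^t(z)\,B(s\mid u)&\text{if }\lambda<\varepsilon,\\ Q_x^t(z)\,B(s)&\text{if }\lambda\ge\varepsilon.\end{cases}$$

Let $P$ be the true joint law, and let $P^\circ$ be the law obtained by using $p^\circ$ as the posterior. The two laws have the same input marginal and the same class marginal. Write $\mathrm{KL}_{x,u}=\mathrm{KL}(p^\circ_{x,u}\,\|\,q_{x,u})$.

> **Lemma B.2.** Suppose that $F_\lambda\le\inf F_\lambda+\alpha\varepsilon^2/100$. Then $\mathbb E\,\mathrm{KL}_{X,U}\le6\alpha\varepsilon^2$ if $\lambda<\varepsilon$, and $\mathbb E\,\mathrm{KL}_{X,U}\le\alpha\varepsilon^2/50$ if $\lambda\ge\varepsilon$.

*Proof.* Put $d_\chi=M_{\rho,\chi}-M_{t,\chi}$. If $t=\rho$, these functions vanish. Otherwise, Lemma B.1 and the inequality $\rho^j-t^j\le\rho-t$ give

$$\|d_\chi\|\le\rho-t+4\zeta\le\lambda.$$

The functions $d_\chi$ are orthogonal. Expanding $g$ in characters therefore shows that

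$$R_t(f,g):=\mathbb E\Big[f(X)\sum_z(Q_X^\rho-Q_X^t)(z)g(z)\Big]\le\lambda\|f\|\|g\|.$$

For functions of the full input and class, write $f=f_0(x)+f_1(x)\hat U$ and $g=g_0(z)+g_1(z)\hat S$. Here $\hat U$ and $\hat S$ are the standardized versions of $U$ and $S$. Then

$$\mathbb E_P[fg]-\mathbb E_{P^\circ}[fg]=R_t(f_0,g_0)+\kappa\cdot\begin{cases}R_t(f_1,g_1)&\text{if }\lambda<\varepsilon,\\ \mathbb E_P[f_1(X)g_1(Z)]&\text{if }\lambda\ge\varepsilon.\end{cases}$$

In the second case $|\kappa|\le\varepsilon\le\lambda$. In both cases, the difference is therefore at most $\lambda\|f\|\|g\|$.

Apply this to each of the $r$ coordinates of $\phi$ and $w$. It follows that $\mathbb E_P\Lambda-\mathbb E_{P^\circ}\Lambda$ is at most the penalty. Since the marginals of $P$ and $P^\circ$ agree, every model satisfies

$$F_\lambda=\mathbb E_{P^\circ}[-\log q]+\text{penalty}-(\mathbb E_P\Lambda-\mathbb E_{P^\circ}\Lambda)\ge\mathbb E_{P^\circ}[-\log q].\tag{3}$$

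Now consider the model $q^*$ with $\phi=\sqrt\theta\,x$, $w_{z,s}=\sqrt\theta\,y(z)$ and $b_{z,s}=\log B(s)$. Its penalty is $\lambda\theta r$. By Lemma B.1,

$$\mathbb E_P\Lambda-\mathbb E_{P^\circ}\Lambda=\theta\sum_i\mathbb E[X_id_{\chi_i}(X)]\ge\theta r(\rho-t-4\zeta).$$

Either $\theta=0$, or $\lambda\le\rho-t+4\zeta$. The gap in (3) for $q^*$ is therefore at most $8\zeta r\le\alpha\varepsilon^2/100$.

Finally, $q^*_{x,u}(z,s)=Q^t_x(z)B(s)$. Its mean divergence from $p^\circ$ is $I(U;S)$ in the first case and zero in the second. Comparing $q$ with $q^*$ through (3) proves the lemma. ∎

**The case $\lambda\ge\varepsilon$.** Lemma B.2 gives $\mathbb E\,\mathrm{KL}_{X,1}\le\varepsilon^2/50$. By Pinsker's inequality,

$$\mathbb E(\Delta(X)-\mathbb ES)^2\le\varepsilon^2/25.$$

Since $\mathbb ES=\varepsilon(1-2\alpha)\ge\varepsilon/2$, Chebyshev's inequality gives (2).

From now on, assume $\lambda<\varepsilon$. Then $\theta\ge t\ge\rho/2$, and

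$$\mathbb E\,\mathrm{KL}_{X,0}\le8\alpha\varepsilon^2,\qquad\mathbb E\,\mathrm{KL}_{X,1}\le6\varepsilon^2.\tag{4}$$

#### B.4.4. Conditioning on a less noisy observation

We introduce an auxiliary law $\mathbf P$ with expectation $\mathbf E$. Draw $Z$ uniformly. Obtain $\tilde X$ by multiplying the coordinates of $y(Z)$ by independent signs of mean $2t$. Obtain $X$ by multiplying those of $\tilde X$ by independent signs of mean $1/2$. Under this law:

- $X$ and $\tilde X$ have densities $N_t$ and $N_{2t}$ with respect to the uniform measure.
- The conditional laws of $Z$ given $X$ and given $\tilde X$ are $Q_X^t$ and $Q_{\tilde X}^{2t}$.
- $X$ and $Z$ are independent given $\tilde X$.

Let $\mathcal G=\{x:N_t(x)\le2\}$. Then $\mathbf P(X\notin\mathcal G)\le2\|N_t-1\|^2\le2\zeta^2$.

Let $\mu_{\tilde x}$ be the product of $Q^{2t}_{\tilde x}$ and the uniform law on $s$. Define

$$\delta_{x,u}=\log\frac{q_{x,u}}{p^\circ_{x,u}},\qquad\psi(a)=e^a-1-a.$$

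Then $\mathrm{KL}_{x,u}=\mathbb E_{p^\circ_{x,u}}\psi(\delta_{x,u})$. Put

$$k_u(\tilde x,x)=\mathbf 1_{\mathcal G}(x)\,\mathbb E_{\mu_{\tilde x}}\psi(\delta_{x,u}),\qquad D_u(\tilde x,x)=\mathbf 1_{\mathcal G}(x)\,\mathbb E_{\mu_{\tilde x}}|\delta_{x,u}|.$$

We have $B(s\mid u)\ge3/8$, and $N_t\le2$ on $\mathcal G$. Hence $\mathbf Ek_u\le\frac83\,\mathbb E\,\mathrm{KL}_{X,u}$, and (4) gives

$$\mathbf Ek_0\le22\alpha^3\rho^2,\qquad\mathbf Ek_1\le16\varepsilon^2.\tag{5}$$

The inequality $\psi(a)\ge\min\{a^2,|a|\}/3$ gives

$$D_u\le\sqrt{3k_u}+3k_u.\tag{6}$$

Call $\tilde x$ *good* if the following three conditions hold.

1. $|M_{2t,\chi_T}(\tilde x)-(2t)^{|T|}\tilde x_T|\le r^{-2}/1000$ whenever $|T|\le4$.
2. $\mathbf P(X\notin\mathcal G\mid\tilde X=\tilde x)\le\alpha$.
3. $\mathbf E[k_0\mid\tilde X=\tilde x]\le\alpha^2\rho^2$.

By Lemma B.1 and a union bound, condition 1 fails with $\mathbf P$-probability at most

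$$4\cdot10^6(r+1)^4r^4\zeta^2+\zeta\le\alpha.$$

The term $\zeta$ accounts for the density $N_{2t}$. Markov's inequality handles the other two conditions, so

$$\mathbf P(\tilde X\text{ is not good})\le24\alpha.\tag{7}$$

#### B.4.5. Rigidity of the head

Let $V$ be the space of functions of $(z,s)$ spanned by the constants and the $r$ coordinates of $w_{z,s}$. It has dimension at most $r+1$. Any linear combination of the functions $\log q_{x,u}$ whose coefficients sum to zero belongs to $V$, because the biases cancel.

> **Lemma B.3.** If $\tilde x$ is good, then every $v\in V$ satisfies
> $$\big|\mathbb E_{\mu_{\tilde x}}[s\,v]\big|\le240\,\alpha\,\mathbb E_{\mu_{\tilde x}}|v| .$$

*Proof.* Write $\|\cdot\|_1$ for the norm of $L^1(\mu_{\tilde x})$.

*The attributes are nondegenerate.* We claim that, for all $a\in\mathbb R^r$ and $a_0\in\mathbb R$,

$$\|\langle a,y\rangle+a_0\|_1\ge|a|/10.\tag{8}$$

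Write the function as $W=\langle a,y-2t\tilde x\rangle+a_0'$, and normalize so that $|a|^2+a_0'^2=1$. If the $y_i$ were independent signs with means $2t\tilde x_i$, we would have $\mathbb EW^2\ge15/16$ and $\mathbb EW^4\le40$.

The coefficients of $W$ as an affine function of $y$ have $\ell_1$-norm at most $3\sqrt r$. By condition 1, the actual second and fourth moments differ from the independent ones by at most $9/1000$ and $81/1000$. Hölder's inequality now gives

$$\|W\|_1\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac{0.9^{3/2}}{\sqrt{41}}>\frac1{10}.$$

*The head contains the attributes.* Let $\mathcal G'=\{x\in\mathcal G:k_0(\tilde x,x)\le1/3\}$. Conditions 2 and 3 give

$$\mathbf P(X\notin\mathcal G'\mid\tilde X=\tilde x)\le2\alpha.$$

Let $X'$ have the law of $X$ given $\tilde X=\tilde x$ and $X\in\mathcal G'$. Denote its mean by $\bar x$ and its covariance by $\Gamma$.

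Given only $\tilde X=\tilde x$, every centered unit linear form in $X$ has variance $3/4$ and fourth moment at most $4$. By Cauchy–Schwarz, removing an event of probability at most $2\alpha$ changes its variance by $O(\sqrt\alpha)$. Hence $\Gamma\succeq\frac12\mathrm{Id}$.

On $\mathcal G'$, inequality (6) gives $\|\delta_{x,0}\|_1^2\le12k_0$. Therefore

$$\mathbb E\|\delta_{X',0}\|_1^2\le16\alpha^2\rho^2.$$

For $a\in\mathbb R^r$, define the weights

$$\omega_a(x)=\theta^{-1}\langle\Gamma^{-1}a,x-\bar x\rangle.$$

They satisfy $\mathbb E\,\omega_a(X')=0$ and $\mathbb E\,\omega_a(X')^2\le8|a|^2/\rho^2$. We also have

$$\log q_{x,0}=\theta\langle x,y\rangle+\varepsilon's+\delta_{x,0}+(\text{a function of }x).$$

Average this identity against $\omega_a$ and subtract a constant. We obtain

$$v_a:=\langle a,y\rangle+e_a\in V,\qquad e_a=\mathbb E[\omega_a(X')\,\delta_{X',0}].$$

Both $v_a$ and $e_a$ are linear in $a$. By Cauchy–Schwarz, $\|e_a\|_1\le12\alpha|a|$.

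*The head contains nothing else.* By (8), for $\alpha\le1/240$,

$$\|v_a+a_0\|_1\ge|a|/20.$$

The linear map $(a,a_0)\mapsto v_a+a_0$ is thus injective from $\mathbb R^{r+1}$ into $V$. Since $\dim V\le r+1$, it is onto.

Under $\mu_{\tilde x}$, the sign $s$ is centered and independent of $z$. For $v=v_a+a_0$, it follows that

$$|\mathbb E[s\,v]|=|\mathbb E[s\,e_a]|\le12\alpha|a|\le240\alpha\|v\|_1 .\qquad∎$$

#### B.4.6. The coarse bit is missed

Apply Lemma B.3 to

$$\log q_{x,1}-\log q_{x,0}=-2\varepsilon's+\delta_{x,1}-\delta_{x,0}\in V .$$

For good $\tilde x$ and $x\in\mathcal G$, it gives

$$\mathbb E_{\mu_{\tilde x}}[s\,\delta_{x,1}]\ge2\varepsilon-D_0-240\alpha\,(4\varepsilon+D_0+D_1).$$

For any other $\tilde x$ and $x\in\mathcal G$, the left side is at least $-D_1$. By (5), (6), (7) and Cauchy–Schwarz,

$$\mathbf ED_0=O(\sqrt\alpha\,\varepsilon),\qquad\mathbf ED_1=O(\varepsilon),\qquad\mathbf E\big[D_1\mathbf 1\{\tilde X\text{ not good}\}\big]=O(\sqrt\alpha\,\varepsilon).$$

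Consequently,

$$\mathbf E\big[\mathbf 1_{\mathcal G}(X)\,\mathbb E_{\mu_{\tilde X}}[s\,\delta_{X,1}]\big]\ge2\varepsilon-O(\sqrt\alpha\,\varepsilon).\tag{9}$$

We now pass from logits to probabilities. Since $e^\delta=1+\delta+\psi(\delta)$,

$$\Delta(x)=\mathbb E_{p^\circ_{x,1}}[s\,e^{\delta_{x,1}}]\ge-\varepsilon+\mathbb E_{p^\circ_{x,1}}[s\,\delta_{x,1}]-\mathrm{KL}_{x,1}.$$

The measure $p^\circ_{x,1}$ has density $1-\varepsilon s$ with respect to $\mathbf E[\mu_{\tilde X}\mid X=x]$. Combining (4) and (9), we get

$$\mathbf E[\mathbf 1_{\mathcal G}\Delta]\ge-\varepsilon+2\varepsilon-O(\sqrt\alpha\,\varepsilon)-\varepsilon\,\mathbf ED_1-12\varepsilon^2\ge\varepsilon/2$$

for small $\alpha$.

Pinsker's inequality gives $(\Delta+\varepsilon)^2\le2\,\mathrm{KL}_{x,1}$. By (4), it follows that $\mathbf E[\mathbf 1_{\mathcal G}\Delta^2]\le50\varepsilon^2$. A final application of Cauchy–Schwarz yields

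$$\mathbf P(X\in\mathcal G,\ \Delta(X)>0)\ge\frac{(\varepsilon/2)^2}{50\varepsilon^2}=\frac1{200}.$$

The density of $X$ under $\mathbf P$ is at most $2$ on $\mathcal G$, so (2) holds under the uniform measure. The regret is therefore at least $2\alpha\varepsilon/400=\alpha^2\rho/200$. This proves statement 1 and completes the proof of Theorem 5.1. ∎
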